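# A Short Proof of the Convergence Rates of Faster Stochastic ADMM in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorems of Deng, Song, Wang and Yang for their faster stochastic alternating direction method of multipliers (ADMM). The two multiplier updates of the method can be solved in closed form: the multiplier is the negative gradient of a fixed quadratic at the accumulated constraint residual. This reduces the analysis to one telescoping inequality in the primal variables. It yields strong convergence, the $O(1/K^2)$ rate in the strongly convex case and the $O(1/K)$ rate in the general convex case, with the original parameter ranges and constants. The same inequality gives a large-deviation bound for elliptic optimal control under uncertainty.

**Key words.** ADMM, stochastic optimization, nonsmooth convex optimization, convergence rate, quadratic penalty

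**MSC codes.** 90C15, 90C25, 65K05

## 1. Introduction

Let $U_{ad}$ be a nonempty closed convex subset of a real Hilbert space $U$. This paper concerns the problem

$$\min_{u\in U_{ad}}\ f(u)+g(u),\qquad f(u)=\mathbb E[F(u,\xi)],\tag{1.1}$$

where $f$ is convex and smooth, and $g:U\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous. The gradient of $f$ is available only through samples $\nabla F(u,\xi)$. ADMM is applied to the equivalent problem

$$\min_{u\in U_{ad},\,z\in U}\ f(u)+g(z)\quad\text{s.t.}\quad u=z.\tag{1.2}$$

### 1.1. Motivation

Deng, Song, Wang and Yang [3] introduced a stochastic ADMM for (1.2), aimed at PDE-constrained optimization under uncertainty. Their main result [3, Theorem 2.7] bounds the expected objective error and feasibility violation by $O(1/K^2)$ when $f$ is strongly convex. Two companion results give strong convergence [3, Theorem 2.6] and an $O(1/K)$ rate without strong convexity [3, Theorem 2.8].

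Much of their proof is spent on three dual objects: a multiplier, an extrapolated multiplier and a free test multiplier. We show that all three can be removed from the analysis.

### 1.2. Algorithmic framework

We study the following method of [3].

**Algorithm 1.1.** Fix $\mu\in(0,1)$ and points $u_0=v_0$, $z_0=s_0$ and $\psi_0=\lambda_0$ in $U$. For $k=0,1,\dots$, draw $m_k\ge1$ independent copies $\xi_{k,i}$ of $\xi$, independently of the past. Put $G_k=m_k^{-1}\sum_{i=1}^{m_k}\nabla F(v_k,\xi_{k,i})$ and compute

$$s_{k+1}=\operatorname*{arg\,min}_{z\in U}\Big\{g(z)+\langle\lambda_k,z\rangle+\frac{\rho_k}2\|z-v_k\|^2\Big\},\tag{1.3a}$$

$$v_{k+1}=\operatorname*{arg\,min}_{u\in U_{ad}}\Big\{\langle G_k-\lambda_k,u\rangle+\frac{\rho_k}2\|u-s_{k+1}\|^2+\frac{\eta_k}2\|u-v_k\|^2\Big\},\tag{1.3b}$$

$$\psi_{k+1}=\psi_k-\mu\rho_k(v_{k+1}-s_{k+1}),\tag{1.3c}$$

$$(u_{k+1},z_{k+1})=(1-\theta_k^{-1})(u_k,z_k)+\theta_k^{-1}(v_{k+1},s_{k+1}),\tag{1.3d}$$

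$$\lambda_{k+1}=\psi_{k+1}-\mu\rho_k\theta_k(u_{k+1}-z_{k+1}).\tag{1.3e}$$

The initialization $\psi_0=\lambda_0$ is implicit in [3], where it enters at (2.19).

### 1.3. Related works

Algorithm 1.1 is a stochastic variant of the FLAG scheme of Sabach and Teboulle [9]. The proof in [3], which is the only earlier proof of these theorems known to us, runs parallel to theirs. The analysis in [9] follows an augmented Lagrangian with a growing penalty, together with the distance from the multiplier to a test multiplier.

The closest precedent for our approach is due to Malitsky [7]. For the primal-dual hybrid gradient method with linear constraints, he expresses the multiplier through an averaged residual, views the method as a penalty method, and obtains feasibility from the growth of the penalty. We carry this idea over to the two multipliers and the alternating stochastic steps of Algorithm 1.1. Li and Lin [5] observed that a different accelerated ADMM reduces, in a special case, to ordinary ADMM with a modified average.

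For deterministic problems, Xu [10] proved an $O(1/K^2)$ rate for linearized ADMM with adaptive parameters. Lu and Yang [6] gave a very short proof of the ergodic $O(1/K)$ rate for ADMM with constant parameters and the standard dual step. Zhang, Song, Pang and Yang [11] treat general averaging weights, assuming a deterministic one-step inequality for the primal update. These three analyses use test multipliers, and their results do not cover the theorems of [3].

Our remaining tools are classical. They are the three-point inequality for proximal steps [2], the splitting of gradient noise used by Lan [4], and the passage from a combined error to separate objective and feasibility bounds [10, Lemma 2.3].

### 1.4. Our goals

We prove Theorems 2.6–2.8 of [3] from first principles, and we keep their numbers. The key fact is that (1.3c) and (1.3e) contribute the same total correction. If $R_k$ is the weighted sum of the past residuals, then

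$$\lambda_k=\lambda_0-2\mu\rho R_k=-\nabla P(R_k),\qquad P(R)=\mu\rho\|R\|^2-\langle\lambda_0,R\rangle.$$

The multiplier terms therefore add up to $P(R_K)$. Since $R_K$ is a multiple of $u_K-z_K$, this one quantity also controls feasibility.

As a result, the following steps of [3] disappear:

- the dual distance identity (2.10);
- the separate summation (2.22) of the terms containing $\lambda_k-\psi_k$;
- the estimate (2.23) of the last residual by all earlier ones;
- the supremum (2.35) over test multipliers, which is delicate because it does not commute with expectation.

In addition, one noise estimate serves for early and late iterations, and one lemma serves for both parameter settings.

### 1.5. Organization

Section 2 contains the complete proof. Section 3, which is not needed for the main theorem, derives a large-deviation bound for an elliptic control problem. Section 4 concludes.

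## 2. Convergence analysis

### 2.1. Preliminaries

As in [3], problem (1.2) is assumed to have a saddle point $(u^*,z^*,\lambda^*)$. Thus $u^*=z^*\in U_{ad}\cap\operatorname{dom}g$ and

$$g(z)-g(z^*)+\langle\nabla f(u^*),u-u^*\rangle\ge\langle\lambda^*,u-z\rangle\qquad(u\in U_{ad},\ z\in U).\tag{2.1}$$

The two assumptions of [3] are in force throughout this section.

**Assumption 2.1.** The functional $f$ is $\alpha$-strongly convex on $U$, with $\alpha\ge0$, and $\nabla f$ is $L$-Lipschitz.

**Assumption 2.2.** For all $u\in U$, we have $\mathbb E[\nabla F(u,\xi)]=\nabla f(u)$ and $\mathbb E\|\nabla F(u,\xi)-\nabla f(u)\|^2\le\varrho^2$.

Let $\mathcal F_k$ be generated by the samples drawn before iteration $k$, and let $e_k=\nabla f(v_k)-G_k$. Given $\mathcal F_k$, this is a mean of $m_k$ independent centered vectors, so

$$\mathbb E[e_k\mid\mathcal F_k]=0,\qquad \mathbb E[\|e_k\|^2\mid\mathcal F_k]\le\varrho^2/m_k.\tag{2.2}$$

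Proximal maps, projections and $\nabla f$ are Lipschitz. Hence all iterates are square integrable, by induction.

**The error.** Fix $c>0$ with $c\ge2\|\lambda^*\|$, and put

$$\Delta(u,z)=f(u)+g(z)-f(u^*)-g(z^*),\qquad \mathcal E_K=\Delta(u_K,z_K)+c\|u_K-z_K\|.$$

We will always have $\theta_0=1$ and $\theta_k\ge1$, so $u_K\in U_{ad}$ for $K\ge1$. By (2.1) and strong convexity,

$$\Delta(u_K,z_K)\ge\langle\lambda^*,u_K-z_K\rangle+\frac\alpha2\|u_K-u^*\|^2.\tag{2.3}$$

The inner product is at least $-\frac c2\|u_K-z_K\|$. Therefore

$$|\Delta(u_K,z_K)|\le\mathcal E_K,\qquad \frac c2\|u_K-z_K\|+\frac\alpha2\|u_K-u^*\|^2\le\mathcal E_K,\tag{2.4}$$

and it suffices to bound $\mathcal E_K$.

**The parameters.** Let $\rho,\eta>0$, and write $\sigma=\rho+\eta$ and $\gamma=\eta-\mu\rho/(1-\mu)$. The two settings of [3] both have the form

$$\rho_k=\rho w_k,\qquad \eta_k=\eta w_k.$$

We put $W_K=\sum_{k<K}w_k$, where all sums start at $k=0$. We also attach to each setting an index $N$ and a value $w_{-1}$.

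- **(S) Strongly convex setting.** Here $\sigma\le\alpha$ and $\gamma>0$. Let $\theta_{-1}=0$, let $\theta_k\ge1$ solve $\theta_k^2=\theta_{k-1}^2+\theta_k$, and let $w_k=\theta_k$ for $k\ge-1$. Put $\kappa=\lceil L/\gamma\rceil$ and $N=2\kappa$.
- **(C) General convex setting.** Here $\alpha=0$ and $\gamma>L$. Let $\theta_k=k+1$, let $w_k=1$ for $k\ge-1$, and put $N=0$.

In (S) we have $\theta_0=1$ and $\theta_k=\frac12+(\frac14+\theta_{k-1}^2)^{1/2}\ge\theta_{k-1}+\frac12$. Hence $W_K=\theta_{K-1}^2\ge K^2/4$ and $w_N\ge\kappa+1>L/\gamma$. In (C) we have $W_K=K$. In both settings, $w_k$ is nondecreasing and, for $k\ge0$,

$$\theta_kw_k=W_{k+1},\qquad \sigma w_k^2-\alpha w_k\le\sigma w_{k-1}^2,\qquad \phi:=\frac1{\gamma-L/w_N}>0.\tag{2.5}$$

In the notation of [3], $\phi$ is $\phi_{\theta_{2\kappa}}$ in (S) and $\phi_1$ in (C).

We first solve the recursions (1.3c)–(1.3e).

**Lemma 2.3.** *Let $r_k=v_{k+1}-s_{k+1}$ and $R_K=\sum_{k<K}w_kr_k$. For every $K\ge0$,*

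$$W_K(u_K,z_K)=\sum_{k<K}w_k(v_{k+1},s_{k+1}),\qquad R_K=W_K(u_K-z_K),\qquad \lambda_K=\lambda_0-2\mu\rho R_K.$$

*Proof.* Multiplied by $W_{k+1}=\theta_kw_k$, the update (1.3d) reads

$$W_{k+1}(u_{k+1},z_{k+1})=W_k(u_k,z_k)+w_k(v_{k+1},s_{k+1}).$$

Since $W_0=0$, this gives the first two identities. Summing (1.3c) gives $\psi_K=\lambda_0-\mu\rho R_K$, and (1.3e) says that $\lambda_K=\psi_K-\mu\rho R_K$. ∎

All three theorems will be read off from the next estimate.

**Lemma 2.4.** *Let $d_k=v_{k+1}-v_k$ and*

$$X_k=w_k\langle e_k,v_{k+1}-u^*\rangle-\frac{w_k^2}{2\phi}\|d_k\|^2,\qquad B=\frac{\sigma w_{-1}^2}2\|v_0-u^*\|^2+\frac L2\sum_{k<N}w_k\|d_k\|^2.$$

*In either setting, for every $K\ge1$ and every realization of the samples,*

$$W_K\mathcal E_K\le\sum_{k<K}X_k+B+\frac{c^2+\|\lambda_0\|^2}{2\mu\rho}.\tag{2.6}$$

*Moreover, $\mathbb E X_k\le\phi\varrho^2/(2m_k)$.*

*Proof.* Write $h_k=\|v_k-u^*\|^2$. If $x$ minimizes a $t$-strongly convex function $J$ over a convex set containing $u^*$, then $J(x)+\frac t2\|x-u^*\|^2\le J(u^*)$. We apply this to (1.3a) and (1.3b), noting that $v_k-s_{k+1}=r_k-d_k$:

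$$g(s_{k+1})-g(u^*)+\langle\lambda_k,s_{k+1}-u^*\rangle+\frac{\rho_k}2\|r_k-d_k\|^2\le\frac{\rho_k}2h_k-\frac{\rho_k}2\|s_{k+1}-u^*\|^2,$$

$$\langle G_k-\lambda_k,v_{k+1}-u^*\rangle+\frac{\rho_k}2\|r_k\|^2+\frac{\eta_k}2\|d_k\|^2\le\frac{\eta_k}2h_k-\frac{\rho_k+\eta_k}2h_{k+1}+\frac{\rho_k}2\|s_{k+1}-u^*\|^2.$$

The upper and lower quadratic bounds for $f$ at $v_k$ give

$$f(v_{k+1})-f(u^*)\le\langle\nabla f(v_k),v_{k+1}-u^*\rangle+\frac L2\|d_k\|^2-\frac\alpha2h_k.$$

Add these three inequalities, so that the terms $\|s_{k+1}-u^*\|^2$ cancel. On the left, use

$$\|r_k\|^2+\|r_k-d_k\|^2\ge2\mu\|r_k\|^2-\frac\mu{1-\mu}\|d_k\|^2,$$

which follows from $2\langle r_k,d_k\rangle\le(1-\mu)\|r_k\|^2+\|d_k\|^2/(1-\mu)$ and $\mu<1$. Then multiply by $w_k$. By (2.5), and in particular $\gamma=1/\phi+L/w_N$, the result is

$$\begin{aligned}&w_k\Delta(v_{k+1},s_{k+1})+\Big[\mu\rho\|w_kr_k\|^2-\langle\lambda_k,w_kr_k\rangle\Big]\\&\qquad\le X_k+\frac\sigma2\big(w_{k-1}^2h_k-w_k^2h_{k+1}\big)+\frac{Lw_k}2\Big(1-\frac{w_k}{w_N}\Big)\|d_k\|^2.\end{aligned}\tag{2.7}$$

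Let $P(R)=\mu\rho\|R\|^2-\langle\lambda_0,R\rangle$. By Lemma 2.3, $-\lambda_k=\nabla P(R_k)$, so the bracket equals $P(R_{k+1})-P(R_k)$. The last term of (2.7) is nonpositive for $k\ge N$, and is at most $\frac L2w_k\|d_k\|^2$ otherwise. Summing over $k<K$ and applying Jensen's inequality to the average in Lemma 2.3, we get

$$W_K\Delta(u_K,z_K)+P(R_K)\le\sum_{k<K}X_k+B.\tag{2.8}$$

By Young's inequality, $P(R)\ge c\|R\|-(c^2+\|\lambda_0\|^2)/(2\mu\rho)$. Since $R_K=W_K(u_K-z_K)$, this proves (2.6).

Finally, writing $v_{k+1}-u^*=(v_k-u^*)+d_k$ and using Young's inequality gives

$$X_k\le w_k\langle e_k,v_k-u^*\rangle+\frac\phi2\|e_k\|^2.\tag{2.9}$$

As $v_k$ is $\mathcal F_k$-measurable, the bound on $\mathbb EX_k$ follows from (2.2). ∎

*Remark 2.5.* Lemma 2.3 gives $\lambda_{k+1}=\lambda_k-2\mu\rho_k(v_{k+1}-s_{k+1})$. So $(s_k,v_k,\lambda_k)$ is a linearized ADMM of the form [10, Algorithm 2], with a sampled gradient and dual step $2\mu\rho_k$. The output $(u_K,z_K)$, whose rates are called nonergodic in [3], is a weighted average of that iteration.

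### 2.2. Strongly convex case

Strong convergence needs no growth of the batch sizes and no boundedness of $U_{ad}$.

**Theorem 2.6.** *In setting (S), Algorithm 1.1 satisfies*

$$\lim_{K\to\infty}\mathbb E\|u_K-u^*\|=0,\qquad \lim_{K\to\infty}\mathbb E\|z_K-z^*\|=0.$$

*Proof.* The variable $B$ is integrable and does not depend on $K$, and $\sum_{k<K}\mathbb EX_k\le K\phi\varrho^2/2$. Since $W_K\ge K^2/4$, (2.6) gives $\mathbb E\mathcal E_K=O(1/K)$. By (2.4), both $\mathbb E\|u_K-u^*\|^2$ and $\mathbb E\|u_K-z_K\|$ tend to zero. The claims follow because $z^*=u^*$. ∎

For the faster rates we assume, as in [3], that

$$\sum_{k=0}^\infty\frac1{m_k}=\frac1M<\infty.\tag{2.10}$$

**Theorem 2.7 (main theorem).** *Assume (S) and (2.10). Let $v_0\in U_{ad}$ and $\nu=\sup_{u,v\in U_{ad}}\|u-v\|^2$. For every $K\ge1$ and every positive $c\ge2\|\lambda^*\|$,*

$$\mathbb E\big|f(u_K)+g(z_K)-f(u^*)-g(z^*)\big|\le\frac{C_1}{K^2},\qquad \mathbb E\|u_K-z_K\|\le\frac{2C_1}{cK^2},$$

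*where*

$$C_1=\frac{2\varrho^2\phi}{M}+2L\nu\theta_{2\kappa-1}^2+\frac{4(c^2+\|\lambda_0\|^2)}{\mu\rho}.$$

*For arbitrary $v_0\in U$ and possibly unbounded $U_{ad}$, the same bounds hold with $\nu$ replaced by the finite number $\max_{k<2\kappa}\mathbb E\|v_{k+1}-v_k\|^2$.*

*Proof.* With either meaning of $\nu$, we have $\mathbb E\|d_k\|^2\le\nu$ for $k<N$. Since $w_{-1}=0$ and $W_N=\theta_{2\kappa-1}^2$, taking expectations in (2.6) gives

$$\frac{K^2}4\,\mathbb E\mathcal E_K\le\frac{\phi\varrho^2}{2M}+\frac{L\nu\theta_{2\kappa-1}^2}2+\frac{c^2+\|\lambda_0\|^2}{2\mu\rho}\le\frac{C_1}4.$$

Now apply (2.4). ∎

The condition $v_0\in U_{ad}$ is used tacitly in [3], to bound $\|v_1-v_0\|^2$ by $\nu$. Neither it nor $\psi_0=\lambda_0$ can simply be dropped from the original statement. To see this, take $U=\mathbb R$, $U_{ad}=[-1,1]$, $F(u,\xi)=u^2/2$, $g=0$ and $\lambda_0=0$. Then $z_1=v_0$, and if $v_0=0$ then $z_2=-\psi_0/(\rho\theta_1^2)$. These values can be arbitrarily large, while $|u_K|\le1$ and $C_1$ involves neither $v_0$ nor $\psi_0$.

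The mean-square rates noted in [3, (2.29)–(2.30)] also follow. From (2.3), (2.8) and Young's inequality,

$$\frac{\alpha W_K}2\|u_K-u^*\|^2+\frac{\mu\rho W_K^2}2\|u_K-z_K\|^2\le\sum_{k<K}X_k+B+\frac{\|\lambda_0-\lambda^*\|^2}{2\mu\rho}.$$

For arbitrary batch sizes, this gives $\mathbb E\|u_K-u^*\|^2=O(1/K)$ and $\mathbb E\|u_K-z_K\|^2=O(1/K^3)$. The latter improves the order $O(1/K^2)$ obtained there.

### 2.3. General convex case

Here $v_0\in U$ is arbitrary and $U_{ad}$ may be unbounded.

**Theorem 2.8.** *Assume (C) and (2.10). For every $K\ge1$ and every positive $c\ge2\|\lambda^*\|$,*

$$\mathbb E\big|f(u_K)+g(z_K)-f(u^*)-g(z^*)\big|\le\frac{C_2}{K},\qquad \mathbb E\|u_K-z_K\|\le\frac{2C_2}{cK},$$

*where*

$$C_2=\frac{\varrho^2\phi}{2M}+\frac{\eta+\rho}2\|u_0-u^*\|^2+\frac{c^2+\|\lambda_0\|^2}{\mu\rho}.$$

*Proof.* Now $W_K=K$ and $B=\frac\sigma2\|u_0-u^*\|^2$. Taking expectations in (2.6) gives $K\,\mathbb E\mathcal E_K\le C_2$, and (2.4) applies. ∎

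## 3. Application to PDE-constrained optimization under uncertainty

Because (2.6) holds for every realization, it also controls a single run. We illustrate this on the model problem of [3].

### 3.1. Elliptic optimal control problem

Let $D\subset\mathbb R^d$ be a bounded Lipschitz domain and let $U=L^2(D)$. For real numbers $u_{\min}<u_{\max}$, let $U_{ad}=\{u:u_{\min}\le u\le u_{\max}\text{ a.e.}\}$, so that $\nu=|D|(u_{\max}-u_{\min})^2$. Let $y=S_\xi u\in H_0^1(D)$ solve

$$-\nabla\cdot(a(\cdot,\xi)\nabla y)=u,\qquad 0<a_{\min}\le a\le a_{\max}<\infty.$$

Given $y_d\in U$ and $\alpha,\beta\ge0$, consider (1.1) with

$$F(u,\xi)=\frac12\|S_\xi u-y_d\|^2+\frac\alpha2\|u\|^2,\qquad g(u)=\beta\|u\|_{L^1(D)}.$$

A saddle point exists because $U_{ad}$ is weakly compact and $f$ and $g$ are convex and continuous.

The operator $S_\xi$ is self-adjoint on $U$, with norm at most $b=C_P^2/a_{\min}$, where $C_P$ is the Poincaré constant. Since $\nabla F(u,\xi)=\alpha u+S_\xi(S_\xi u-y_d)$, Assumption 2.1 holds with $L=\alpha+b^2$. For $u\in U_{ad}$ we also have

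$$\|\nabla F(u,\xi)-\alpha u\|\le Q:=b^2\max\{|u_{\min}|,|u_{\max}|\}\sqrt{|D|}+b\|y_d\|.\tag{3.1}$$

If $v_0\in U_{ad}$, then every $v_k$ lies in $U_{ad}$, and (2.2) holds with $\varrho=Q$. Section 2 used Assumption 2.2 only through (2.2), so its results apply.

We use McDiarmid's inequality [8] in its exponential-moment form (see the proof of [1, Theorem 6.2]). If $Y$ is a function of $m$ independent variables, and changing any one of them changes $Y$ by at most $\ell$, then

$$\mathbb E\,e^{t(Y-\mathbb EY)}\le e^{t^2m\ell^2/8}\qquad(t>0).\tag{3.2}$$

**Theorem 3.1.** *For this problem, let $v_0\in U_{ad}$ and assume (2.10). Put $T_K=C_1/K^2$ in setting (S) and $T_K=C_2/K$ in setting (C), with $\varrho=Q$. For every $K\ge1$ and $\epsilon>0$, with probability at least $1-e^{-\epsilon^2/2}$,*

$$\max\Big\{|\Delta(u_K,z_K)|,\ \frac c2\|u_K-z_K\|\Big\}<T_K+\frac{2\epsilon Q}{K}\sqrt{\frac\nu M}.$$

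*Proof.* Condition on $\mathcal F_k$. We have $X_k\le Y_k$, where

$$Y_k=\sup_{x\in U_{ad}}\Big\{w_k\langle e_k,x-u^*\rangle-\frac{w_k^2}{2\phi}\|x-v_k\|^2\Big\}.$$

The argument for (2.9) applies to every $x$, so $\mathbb E[Y_k\mid\mathcal F_k]\le\phi Q^2/(2m_k)$. As a function of $e_k$, the supremum is $w_k\sqrt\nu$-Lipschitz. By (3.1), changing one sample moves $e_k$ by at most $2Q/m_k$. Thus (3.2) gives, for $t>0$,

$$\mathbb E[e^{tX_k}\mid\mathcal F_k]\le\exp\Big(\frac{Q^2}{2m_k}\big(t\phi+t^2w_k^2\nu\big)\Big).$$

Put $\tau=w_{K-1}Q\sqrt{\nu/M}$. Conditioning successively, we obtain

$$\mathbb E\exp\Big(t\sum_{k<K}X_k\Big)\le\exp\Big(\frac{t\phi Q^2}{2M}+\frac{t^2\tau^2}2\Big).$$

Markov's inequality with $t=\epsilon/\tau$ shows that $\sum_{k<K}X_k<\phi Q^2/(2M)+\epsilon\tau$ with probability at least $1-e^{-\epsilon^2/2}$. On this event, (2.6) and $\|d_k\|^2\le\nu$ give $\mathcal E_K<T_K+\epsilon\tau/W_K$. It remains to use $w_{K-1}/W_K=1/\theta_{K-1}\le2/K$ and (2.4). ∎

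Taking $\epsilon=\delta\sqrt{\ln K}$ gives the bounds of [3, Theorem 3.1], with failure probability $K^{-\delta^2/2}$ in place of $K^{-\delta^2/3}$. In this comparison we read the middle term of the constant $C_3$ in [3] as $2L\nu\theta_{2\kappa-1}^2$, which is what [3, (2.33)] produces. It is printed with $\sqrt\nu$ for $\nu$ and $a_{\min}$ for $a_{\min}^2$, and we do not claim that version.

## 4. Conclusions

The multiplier of the faster stochastic ADMM is the negative gradient of a quadratic penalty at the accumulated residual. With this identity, the inequalities for the two subproblems and for $f$ add up to a single telescoping estimate. Strong convergence, both convergence rates and the large-deviation bound all follow from it.
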